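# Optimal Regret Curves for Linearly Parameterized Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret of $d$-dimensional linear contextual bandits with $n$ actions per period contains a factor $\sqrt{\log T}$. The known instances that produce this factor are built for one horizon $T$. We ask at how many horizons a single instance can be this hard and, more generally, which regret curves an oblivious adversary can force. Writing $H=d\min\{d,\log_2 n\}$ and $\Delta_t$ for the regret of period $t$, we (1) give a policy that needs no horizon and satisfies $\sum_{t\in S}(\mathbb E\Delta_t)^2=O(H\log(1+|S|/H))$ on every finite set $S$ of periods, and (2) show that this budget is the only constraint. Every nonincreasing regret profile within the budget can be forced on every policy, up to a universal constant, by one instance at all horizons $T\ge d^5$ simultaneously. Consequently, regret $\sqrt{HT\log T}$ can be forced at $\Theta(\log\log T)$ of the dyadic horizons up to $T$ and no more, while the rate that can be forced at all horizons is $\sqrt{HT}$. We also show that moving the square inside the expectation costs every policy a second factor $\log T$.

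## 1 Introduction

In a linear contextual bandit, a learner repeatedly picks a feature vector from a changing set and receives a noisy linear reward [2, 4, 5]. Performance is usually measured by the worst-case regret at a horizon $T$, and the worst instance is allowed to depend on $T$.

Li, Wang and Zhou [12] discovered that this regret carries a factor $\sqrt{\log T}$ that is absent from ordinary multi-armed bandits. Their instances make the elliptical potential lemma tight by letting the features grow geometrically, at a rate tuned to $T$. Bounded features cannot grow like this forever. A system that runs indefinitely meets only one instance, so the lower bound leaves open whether it pays the extra factor all the time or only occasionally.

In this paper we determine, up to universal constants, all regret curves that one instance can force. The answer is that expected regret itself obeys an elliptical potential inequality, and that the adversary may spend the resulting budget as it likes.

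### 1.1 Problem formulation and regret curves

Fix $d\ge2$ and $2\le n\le\infty$. An *instance* consists of:

- a vector $\theta\in\mathbb R^d$ with $\|\theta\|_2\le1$;
- an infinite sequence $\mathcal A_1,\mathcal A_2,\dots$ of nonempty compact subsets of the unit ball, with $|\mathcal A_t|\le n$;
- the laws of independent, centered, sub-Gaussian noises $\varepsilon_t$ with variance proxy $1$.

The instance is fixed before play begins. In period $t$, a possibly randomized *policy* sees $\mathcal A_t$, picks $x_t\in\mathcal A_t$, and observes $r_t=x_t^\top\theta+\varepsilon_t$. Put
$$\Delta_t=\max_{x\in\mathcal A_t}x^\top\theta-x_t^\top\theta,\qquad R_T=\sum_{t\le T}\Delta_t .$$
The *regret curve* is the map $T\mapsto\mathbb E R_T$. This is the model of [12] with the horizon removed. Throughout,
$$b=\min\{d,\log_2n\},\qquad H=db,\qquad B(T)=H\ln(1+T/H).$$
Note that $b\ge1$, that $d\le H\le d^2$, and that $B$ is concave with $B(0)=0$.

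**Asymptotic notations.** The positive constants $c,C$, and those hidden in $O,\Omega,\Theta$, are universal. The constant $C_p$ depends only on $p$. We write $\|x\|_M=\sqrt{x^\top Mx}$.

### 1.2 Related works

SupLinRel [4] and SupLinUCB [5] attain regret $\sqrt{dT}\,\mathrm{polylog}(nT)$ by splitting the data into layers. For $n\le2^{d/2}$ and long horizons, [12] determines the minimax regret to be $\sqrt{dT\log n\log T}$ up to iterated logarithms. Infinite action sets are treated in [11, 16]. For a fixed action set, Wang [15] shows that elimination attains $O(d\sqrt T)$. Jin [8] shows that adaptively chosen action sets can be polynomially harder, so obliviousness is needed for our upper bound. These minimax results treat one horizon at a time.

Sums of squared regrets appear as a proof device in [6]. The analysis of [1] gives $\sum_{t\le T}\mathbb E\Delta_t^2=O(d^2\log^2T)$, and the information ratio [14] bounds a Bayesian analogue. Uniform-PAC bounds [7] count the periods with large regret, up to extra logarithms. These results do not decide how often the factor $\sqrt{\log T}$ occurs on a fixed instance. In supervised learning, the distinction between fixed and horizon-dependent hard instances was studied by Antos and Lugosi [3].

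### 1.3 Our results

For a finite set $S$ of periods, let
$$\Gamma(S)=\max_{y_t\in\mathcal A_t,\ t\in S}\ \ln\det\Big(I+b^{-1}\sum_{t\in S}y_ty_t^\top\Big).$$
The AM–GM inequality applied to the eigenvalues gives $b\,\Gamma(S)\le B(|S|)$.

**Theorem 1 (Upper bound).** *There is a policy $\pi^*$, depending only on $d$ and $n$, such that for every instance, every finite set $S$ and every $p\in[1,2)$,*
$$\sum_{t\in S}\big(\mathbb E\Delta_t^p\big)^{2/p}\le C_p\,b\,\Gamma(S)\le C_p\,B(|S|).$$

By Cauchy–Schwarz, the expected regret on any fixed set $S$ is $O(\sqrt{|S|B(|S|)})$. This holds however late or scattered the periods are, and the policy does not know $S$.

Call a sequence $g_1\ge g_2\ge\dots\ge0$ *admissible* if $\sum_{t\le T}g_t^2\le B(T)$ for all $T$.

**Theorem 2 (Lower bound).** *Let $g$ be admissible. The following hold with standard Gaussian noise.*

*(a) For every policy there is one instance on which $\mathbb E R_T\ge c\sum_{t\le T}g_t$ for all $T\ge d^5$.*

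*(b) There is one distribution over instances under which every policy has $\mathbb E\Delta_t\ge c\,g_t$ for all $t\ge d^5$.*

Regret curves are nondecreasing, so it suffices to describe them at dyadic horizons. Define the normalized regret at *scale* $k$ by
$$\rho_k=\mathbb E R_{2^k}\big/\sqrt{H2^k}.$$

**Theorem 3 (Regret curves).**

*(a) On every instance, $\pi^*$ satisfies $\sum_{k=1}^K\rho_k^2\le CK$ for all $K$.*

*(b) Suppose $\lambda_k\ge0$ and $\sum_{k=1}^K\lambda_k^2\le K$ for all $K$. Then every policy has an instance on which $\rho_k\ge c\lambda_k$ whenever $2^k\ge d^5$.*

*(c) For every instance $\mathcal I$ and every policy $\pi$, there is an instance $\mathcal I'$ such that $\mathbb E_{\pi,\mathcal I'}R_T\ge c\,\mathbb E_{\pi^*,\mathcal I}R_T$ for all $T\ge d^5$.*

Call scale $k$ *$\eta$-hard* if $\rho_k^2\ge\eta k$. This means that the regret at $T=2^k$ has the order $\sqrt{HT\log T}$ of the lower bound in [12]. Theorem 3 has three immediate consequences.

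- **Hard scales are rare.** Under $\pi^*$, at most $2C/\eta$ scales in $(K,2K]$ are $\eta$-hard. Conversely, take $\lambda_k^2=k/2$ when $k$ is a power of two, and $0$ otherwise. Then one instance is hard at all horizons $2^{2^i}\ge d^5$.
- **The typical rate has no $\log T$.** Under $\pi^*$, the fraction of scales $k\le K$ with $\rho_k\ge\lambda$ is at most $C/\lambda^2$. For $\lambda\ge1$, taking $\lambda_k=\lambda$ on the multiples of $\lceil\lambda^2\rceil$ shows that this tail is sharp up to constants. In particular, $\inf_\pi\sup_{\mathcal I}\liminf_T\mathbb ER_T/\sqrt T=\Theta(\sqrt H)$.
- **One policy is optimal for all horizon laws.** By (c), $\pi^*$ is minimax optimal up to a universal constant for every independent random horizon that is at least $d^5$.

Theorem 3(a) does not follow from fixed-horizon optimality. Proposition 10 shows that it fails for the doubling trick, whichever policies are being restarted. The condition $p<2$ in Theorem 1 is also necessary.

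**Theorem 4 (Second moments).** *For all $T$ sufficiently large in terms of $d$, every policy has an instance with $n=2$ on which $\sum_{t\le T}\mathbb E\Delta_t^2\ge\frac1{100}d\ln^2T$.*

**Table 1.** Previous bounds and our results, as $T\to\infty$.

| Quantity | Previous | This paper |
|---|---|---|
| Regret rate forceable at all horizons by one instance | at most $\sqrt{HT\log T}\,\mathrm{poly}(\log\log nT)$ [12] | $\Theta(\sqrt{HT})$ |
| Hard scales up to $T$ forceable by one instance | between $1$ [12] and $\log_2T$ | $\Theta(\log\log T)$ |
| Minimax $\sum_{t\le T}(\mathbb E\Delta_t)^2$ | $O(d^2\log^2T)$ [1]; $d\,\mathrm{polylog}(nT)$, implicit in [5] | $\Theta(H\log T)$ |
| Minimax $\sum_{t\le T}\mathbb E\Delta_t^2$ | the same upper bounds | $\Omega(d\log^2T)$ |

We do not optimize constants, and we make no tightness claim for $T<d^5$.

### 1.4 Techniques and insights

SupLinUCB ties each layer to an accuracy. Every layer then has its own elliptical potential, and an adversary may exhaust one after another. We tie each layer to a sampling frequency instead, so that all layers follow the same stream of action sets. Layers sampled with geometric probabilities, in which rare layers eliminate actions for frequent ones, were introduced by Lykouris, Mirrokni and Paes Leme [13] for corrupted multi-armed bandits. As in [12, 15], we let the more accurate estimates fail more often.

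Our lower bound starts from the Cantor set and the product structure of [12]. We move down the Cantor tree according to the budget spent so far. The usual coordinatewise argument then proves Theorem 2(b), but it does not give one instance for all horizons. For that we fix the digits of $\theta$ one level at a time, so that each level is costly whatever the later digits are. The main tool is a comparison with a Gaussian mixture, in the manner of Kakade and Ng [9].

## 2 Upper bounds

### 2.1 The Geometric-Layer SupLinUCB algorithm

The policy $\pi^*$ has layers $\zeta=0,1,2,\dots$, where a larger index means a more rarely used layer. Period $t$ receives a label $\zeta_t$. The labels are independent of each other and of the noise, with
$$\Pr[\zeta_t=\zeta]=2^{-\zeta-1}.$$
Layer $\zeta$ uses only the periods $\mathcal X_{\zeta,t}=\{s<t:\zeta_s=\zeta\}$. Define
$$\Lambda_{\zeta,t}=bI+\sum_{s\in\mathcal X_{\zeta,t}}x_sx_s^\top,\qquad\hat\theta_{\zeta,t}=\Lambda_{\zeta,t}^{-1}\sum_{s\in\mathcal X_{\zeta,t}}r_sx_s,\qquad\alpha_\zeta=6\sqrt{b+\zeta}.$$
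Layer $\zeta$ also has an active set $\mathcal N_{\zeta,t}\subseteq\mathcal A_t$, computed below, and a width
$$\omega_{\zeta,t}=\max_{x\in\mathcal N_{\zeta,t}}\|x\|_{\Lambda_{\zeta,t}^{-1}}.$$

> **Algorithm 1 (period $t$ of $\pi^*$).**
>
> 1. Let $Z=\max\{0,\zeta_1,\dots,\zeta_{t-1}\}$. Set $\mathcal N_{\zeta,t}=\mathcal A_t$ for all $\zeta\ge Z$.
> 2. For $\zeta=Z,Z-1,\dots,1$, set
> $$\mathcal N_{\zeta-1,t}=\Big\{x\in\mathcal N_{\zeta,t}:\ x^\top\hat\theta_{\zeta,t}\ge\max_{y\in\mathcal N_{\zeta,t}}y^\top\hat\theta_{\zeta,t}-2\alpha_\zeta\omega_{\zeta,t}\Big\}.\tag{1}$$
> 3. Draw $\zeta_t$. Play the $x_t\in\mathcal N_{\zeta_t,t}$ that maximizes $\|x\|_{\Lambda_{\zeta_t,t}^{-1}}$, breaking ties lexicographically.

An empty layer has $\hat\theta_{\zeta,t}=0$, so (1) holds for $\zeta>Z$ as well. For finite $n$, period $t$ takes expected time $O(nd^2\log(t+1))$ using rank-one updates.

### 2.2 Regret analysis

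#### 2.2.1 Independence across layers

Let $\mathcal G_\zeta$ be the $\sigma$-field generated by all labels, past and future, and by all the variables $\varepsilon_s\mathbf 1\{\zeta_s>\zeta\}$. The next lemma is the counterpart of Auer's independence lemma [4].

**Lemma 5.** *For all $t$ and all $\zeta'\ge\zeta$, the quantities $\Lambda_{\zeta',t}$, $\mathcal N_{\zeta',t}$, $\omega_{\zeta',t}$ and $x_t\mathbf 1\{\zeta_t=\zeta'\}$ are $\mathcal G_\zeta$-measurable. Given $\mathcal G_\zeta$, the noises of the periods labeled $\zeta$ are independent and keep their original laws.*

*Proof.* We use induction on $t$. Suppose the earlier actions with labels at least $\zeta$ are determined by $\mathcal G_\zeta$. Then so are $\Lambda_{\zeta',t}$ for $\zeta'\ge\zeta$ and $\hat\theta_{\zeta',t}$ for $\zeta'>\zeta$. Since $\mathcal A_t$ is fixed in advance, (1) determines $\mathcal N_{\zeta',t}$ and $\omega_{\zeta',t}$ for all $\zeta'\ge\zeta$. Step 3 then determines $x_t$ when $\zeta_t\ge\zeta$. The last claim holds because the labels and noises are mutually independent. ∎

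Let $F_{\zeta,t}$ be the event that $|x^\top(\hat\theta_{\zeta,t}-\theta)|>\alpha_\zeta\omega_{\zeta,t}$ for some $x\in\mathcal N_{\zeta,t}$.

**Lemma 6.** *We have $\Pr[F_{\zeta,t}\mid\mathcal G_\zeta]\le2^{-\zeta-1}$. If $\mathcal X_{\zeta,t}$ is empty, then $F_{\zeta,t}$ does not occur.*

*Proof.* Drop the subscripts $\zeta,t$ and put $Y=\Lambda^{-1/2}\sum_{s\in\mathcal X}\varepsilon_sx_s$. Then
$$x^\top(\hat\theta-\theta)=x^\top\Lambda^{-1/2}Y-b\,x^\top\Lambda^{-1}\theta .$$
Since $\Lambda\succeq bI$, the last term has absolute value at most $\sqrt b\,\omega$ for $x\in\mathcal N$. This proves the second claim.

By Lemma 5, given $\mathcal G_\zeta$, the variable $u^\top Y$ is sub-Gaussian with variance proxy $1$ for each unit vector $u$. There is a $\mathcal G_\zeta$-measurable set $\mathcal U$ of at most $5^b$ unit vectors such that
$$|x^\top\Lambda^{-1/2}Y|\le2\omega\max_{u\in\mathcal U}u^\top Y\qquad\text{for all nonzero }x\in\mathcal N.$$
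Indeed, if $b=\log_2n$, normalize the at most $2^{b+1}$ vectors $\pm\Lambda^{-1/2}x$. If $b=d$, use the net in Appendix A.

Hence $F_{\zeta,t}$ requires $u^\top Y>\frac52\sqrt{b+\zeta}$ for some $u\in\mathcal U$. This has conditional probability at most $5^be^{-25(b+\zeta)/8}\le2^{-\zeta-1}$. ∎

#### 2.2.2 The regret of a single period

**Lemma 7.** *For $1\le p\le2$,*
$$(\mathbb E\Delta_t^p)^{1/p}\le8\sum_{\zeta\ge1}\alpha_\zeta\,2^{-\zeta/p}\,(\mathbb E\omega_{\zeta,t}^2)^{1/2}.$$

*Proof.* Suppose that $\zeta\ge1$, that $\mathcal N_{\zeta,t}$ contains an optimal action, and that $F_{\zeta,t}$ does not occur. By (1), that action belongs to $\mathcal N_{\zeta-1,t}$, and every action in $\mathcal N_{\zeta-1,t}$ has regret at most $4\alpha_\zeta\omega_{\zeta,t}$.

Let $E_\zeta=F_{\zeta,t}\cup\{\zeta_t=\zeta\}$, and let $\zeta^*$ be the largest index for which $E_\zeta$ occurs. It exists because only finitely many layers are nonempty. Applying the previous paragraph to the layers above $\zeta^*$ shows that all actions in $\mathcal N_{\zeta^*,t}$ have regret at most $4\alpha_{\zeta^*+1}\omega_{\zeta^*+1,t}$. Since $x_t\in\mathcal N_{\zeta_t,t}\subseteq\mathcal N_{\zeta^*,t}$,
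$$\Delta_t\le\sum_{\zeta\ge0}4\alpha_{\zeta+1}\,\omega_{\zeta+1,t}\,\mathbf 1\{E_\zeta\}.$$

The width $\omega_{\zeta+1,t}$ is determined before $\zeta_t$ is drawn, so it is independent of $\zeta_t$. It is also $\mathcal G_\zeta$-measurable. Lemma 6 therefore gives
$$\mathbb E\big[\omega_{\zeta+1,t}^p\mathbf 1\{E_\zeta\}\big]\le(2^{-\zeta-1}+2^{-\zeta-1})\,\mathbb E\omega_{\zeta+1,t}^p .$$
Minkowski's inequality, Jensen's inequality and a shift of the index finish the proof. ∎

#### 2.2.3 Putting it together

*Proof of Theorem 1.* Fix $\zeta$. Let $S_\zeta=\{t\in S:\zeta_t=\zeta\}$ and $U_t=bI+\sum_{s\in S_\zeta,\,s<t}x_sx_s^\top$. Since $bI\preceq U_t\preceq\Lambda_{\zeta,t}$, Step 3 gives
$$\omega_{\zeta,t}^2\le x_t^\top U_t^{-1}x_t\le1\qquad(t\in S_\zeta).$$
We have $y\le2\ln(1+y)$ on $[0,1]$, and $\det(U+xx^\top)=(1+x^\top U^{-1}x)\det U$. Telescoping, as in the elliptical potential lemma [1, 6], yields $\sum_{t\in S_\zeta}\omega_{\zeta,t}^2\le2\Gamma(S)$.

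The label $\zeta_t$ is independent of $\omega_{\zeta,t}$, so
$$\sum_{t\in S}\mathbb E\omega_{\zeta,t}^2=2^{\zeta+1}\,\mathbb E\sum_{t\in S_\zeta}\omega_{\zeta,t}^2\le2^{\zeta+2}\,\Gamma(S).$$
Now apply Lemma 7, the triangle inequality in $\ell_2(S)$, and $\alpha_\zeta\le6\sqrt{b(1+\zeta)}$:
$$\Big(\sum_{t\in S}(\mathbb E\Delta_t^p)^{2/p}\Big)^{1/2}\le96\sqrt{b\,\Gamma(S)}\ \sum_{\zeta\ge1}\sqrt{1+\zeta}\ 2^{-\zeta(1/p-1/2)}.$$
The series converges for $p<2$. ∎

## 3 Lower bounds

All noises in this section are standard Gaussian. We first reduce Theorem 2 to the case $g_1\le1/d$.

Let $T_0=d^5$, and replace $g_1,\dots,g_{T_0}$ by their average $\bar g$. The sequence remains admissible. For $T\le T_0$, concavity gives $T\bar g^2\le(T/T_0)B(T_0)\le B(T)$. For larger $T$, averaging does not increase the sum of squares. Moreover, $T_0/H\ge d^3$ gives
$$\bar g^2\le\ln(1+d^3)/d^3\le3/d^2.$$
The replacement decreases neither $g_T$ nor $\sum_{t\le T}g_t$ for $T\ge T_0$. After halving the sequence, we may therefore assume in Sections 3.1–3.3 that **$g$ is admissible and $g_1\le1/d$**.

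### 3.1 Construction of adversarial problem instances

**Dimension groups.** Put
$$m=\min\{d-1,\lfloor\log_2n\rfloor\},\qquad q=\lfloor(d-1)/m\rfloor,\qquad D=qm.$$
Split the first $D$ coordinates into $q$ groups of size $m$. We have $m\ge b/2$ and $D\ge\max\{m,d-m\}\ge d/2$. Hence $H\le4qm^2$.

**Cycles and stages.** Cycle $i\ge1$ consists of the periods $(i-1)q+1,\dots,iq$, and its $s$-th period uses group $s$. Write $i(t)$ for the cycle containing $t$. Define
$$h_i=g_{(i-1)q+1},\qquad\tau_i=\ln i+\frac qH\sum_{i'<i}h_{i'}^2,\qquad j(i)=1+\lceil\tau_i/32\rceil .$$
Thus $h_{i(t)}\ge g_t$. *Stage* $j$ consists of the cycles with $j(i)=j$.

We have $\tau_1=0$, $\tau_i\to\infty$, and $0<\tau_{i+1}-\tau_i\le\ln2+\frac14<1$. So stage 1 is cycle 1, and every stage is a nonempty finite interval $[i_0,i_1]$ of cycles. Since $\tau_{i_1}-\tau_{i_0}\le32$,
$$i_1\le e^{32}i_0,\qquad\sum_{i=i_0}^{i_1}h_i^2\le33H/q\le132m^2.\tag{2}$$

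**Bandit instances.** Let $\kappa=1/128$ and $\delta_j=4^{-j}/\sqrt D$. An instance is indexed by a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ of vectors in $\{\pm1\}^D$. Put
$$\gamma=\sum_{j\ge1}\delta_j\sigma_j,\qquad\gamma^{<j}=\sum_{j'<j}\delta_{j'}\sigma_{j'},\qquad\theta=(\gamma,\tfrac12),\qquad z_i=\frac{\kappa h_i}{m\,\delta_{j(i)}}.$$
Vectors in $\mathbb R^{D+1}$ are padded with zeros to length $d$. In the $s$-th period of a cycle $i$ in stage $j$, the action set is
$$\mathcal A_t=\big\{z_i\,(a,\,-2a^\top\gamma^{<j}):\ a\in\mathbb R^D\text{ is }\pm1\text{ on group }s\text{ and }0\text{ elsewhere}\big\}.$$
It has at most $2^m\le n$ elements. Write $a_t$ for the vector $a$ chosen in period $t$, fixing it arbitrarily if $z_i=0$. The action sets through stage $j$ depend only on $\sigma_1,\dots,\sigma_{j-1}$.

Admissibility is what keeps the actions bounded.

**Lemma 8.** *The vector $\theta$ and all actions lie in the unit ball.*

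*Proof.* Both $\gamma$ and $\gamma^{<j}$ have norm at most $1/3$, which settles $\theta$.

Consider a cycle with $h_i>0$. Let $t=(i-1)q+1$ and $L=\ln(1/h_i)\ge\ln d$. Monotonicity and the inequality $\ln(1+y)\le y/\sqrt{1+y}$ give
$$h_i^2\le B(t)/t\le(1+t/H)^{-1/2}.$$
Hence $\ln(1+t/H)\le4L$, and $\ln i\le\ln t\le\ln H+4L\le6L$.

For $i'\ge2$, the number $qh_{i'}^2$ is at most the sum of $g_s^2$ over cycle $i'-1$. Therefore
$$\frac qH\sum_{i'<i}h_{i'}^2\le\frac14+\frac{B(t)}H\le5L.$$
So $\tau_i\le11L$. As $11\ln4<16$, we obtain $4^{j(i)}\le16e^{L/2}$, and thus $4^{j(i)}h_i\le16\sqrt{h_i}\le16/\sqrt d$. Every action in the cycle has norm at most
$$z_i\sqrt{2m}=\kappa\,4^{j(i)}h_i\sqrt{2q}\le16\sqrt2\,\kappa<1.\qquad∎$$

**Regret and information in a stage.** In a cycle $i$ of stage $j$, the action indexed by $a$ has mean reward $z_ia^\top(\gamma-\gamma^{<j})$. Coordinate $u$ of $\gamma-\gamma^{<j}$ has sign $\sigma_{j,u}$ and absolute value in $[\frac23\delta_j,\frac43\delta_j]$. Consequently,
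$$\frac{2\kappa h_i}{3m}\,(m-a_t^\top\sigma_j)\ \le\ \Delta_t\ \le\ \frac83\kappa h_i.\tag{3}$$
By (2),
$$V_j:=\sum_{i:\,j(i)\le j}z_i^2\le132\kappa^2\sum_{j'\le j}\delta_{j'}^{-2}\le\frac{144\kappa^2}{\delta_j^2}.\tag{4}$$

Fix a policy and $\sigma_1,\dots,\sigma_{j-1}$. For any $v\in\mathbb R^D$, let $P_v$ be the law of the history through stage $j$ when the parameter is $(\gamma^{<j}+v,\frac12)$. The divergence formula in Appendix A gives
$$\mathrm{KL}(P_v\|P_w)=\frac12\,\mathbb E_{P_v}\sum_{t}z_{i(t)}^2\big(a_t^\top(v-w)\big)^2,\tag{5}$$
where the sum runs through the end of stage $j$.

### 3.2 Average-case analysis

*Proof of Theorem 2(b).* Draw all signs independently and uniformly. Fix a period $t$ in stage $j$ and a coordinate $u$ in its group. Condition on all signs other than $\sigma_{j,u}$.

The two remaining instances have the same action sets through stage $j$. Their parameters differ by $2\delta_j$ in coordinate $u$, which is used once per cycle. By (4) and (5), their divergence is $2\delta_j^2V_j\le288\kappa^2$. Pinsker's inequality bounds their total variation distance by $12\kappa$, so
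$$\mathbb E[a_{t,u}\sigma_{j,u}]\le12\kappa\le\tfrac12 .$$
Summing over the group and applying (3) gives $\mathbb E\Delta_t\ge\kappa h_{i(t)}/3\ge\kappa g_t/3$. ∎

### 3.3 One instance for all horizons

**Lemma 9.** *Fix a policy and $\sigma_1,\dots,\sigma_{j-1}$. There is a $\sigma_j$ such that, for every choice of $\sigma_{j+1},\sigma_{j+2},\dots$,*
$$\sum_{t\text{ in stage }j}\mathbb E\Delta_t\ \ge\ \frac\kappa3\sum_{t\text{ in stage }j}g_t .$$

*Proof.* Let $W$ be the sum of $h_i$ over the cycles of stage $j$. If $W=0$ there is nothing to prove. Otherwise put
$$\bar a=\frac1W\sum_{t\text{ in stage }j}h_{i(t)}a_t\ \in[-1,1]^D .$$
By (3), the regret of the stage is at least
$$\frac{2\kappa W}{3m}\,(D-\bar a^\top\sigma_j).\tag{6}$$

*A common reference law.* Let $\nu^2=\delta_j^2/(9\kappa)$, and let $Q$ be the mixture of the laws $P_w$ over $w\sim N(0,\nu^2I_D)$. We claim that
$$\mathrm{KL}(P_v\|Q)\le D/8\qquad\text{whenever }\|v\|_\infty\le\tfrac43\delta_j.\tag{7}$$

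To see this, compare two joint laws of $w$ and the history. In the first, $w\sim N(v,\nu^2I_D)$ and the history is drawn independently from $P_v$. In the second, $w\sim N(0,\nu^2I_D)$ and the history is drawn from $P_w$. Their history marginals are $P_v$ and $Q$. Data processing, the chain rule and (5) give
$$\mathrm{KL}(P_v\|Q)\le\frac{\|v\|_2^2}{2\nu^2}+\mathbb E_{w\sim N(v,\nu^2I_D)}\mathrm{KL}(P_v\|P_w)=\frac{\|v\|_2^2}{2\nu^2}+\frac{\nu^2DV_j}2 .$$
The equality uses $\|a_t\|_2^2=m$ and the fact that a cycle has $q$ periods. The first term is at most $8\kappa D$, and by (4) so is the second. This proves (7).

*Choosing the signs.* Neither $Q$ nor the function $\bar a$ of the history depends on $\sigma_j$. For a uniform $\xi\in\{\pm1\}^D$,
$$\mathbb E_\xi\,\mathbb E_Q\,e^{\bar a^\top\xi/2}=\mathbb E_Q\prod_{u=1}^D\cosh(\bar a_u/2)\le e^{D/8}.$$
We can therefore choose $\sigma_j$ with $\mathbb E_Q\,e^{\bar a^\top\sigma_j/2}\le e^{D/8}$.

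For any later signs, the true law of the history is $P_v$ with $v=\gamma-\gamma^{<j}$, and (7) applies. The Donsker–Varadhan inequality gives
$$\tfrac12\,\mathbb E_{P_v}[\bar a^\top\sigma_j]\le D/8+D/8 .$$
By (6), the expected regret of the stage is at least $\kappa qW/3$. Finally, $qW$ is at least the sum of $g_t$ over the stage. ∎

*Proof of Theorem 2(a).* Choose $\sigma_1,\sigma_2,\dots$ successively by Lemma 9. On the resulting instance, the conclusion of the lemma holds in every stage.

Let $T\ge d^5$. Period $T+1$ lies in a cycle $i\ge2$ with $iq>T$. The stage of that cycle begins with a cycle $i_0\ge2$, and $i_0\ge e^{-32}i$ by (2). The earlier stages cover exactly the first $T'=(i_0-1)q$ periods, and $e^{-32}T/2\le T'\le T$. Since $g$ is nonincreasing,
$$\mathbb ER_T\ge\frac\kappa3\sum_{t\le T'}g_t\ge\frac{\kappa e^{-32}}6\sum_{t\le T}g_t .\qquad∎$$

### 3.4 Additional proofs

*Proof of Theorem 3.* **(a)** For $i\ge0$, let $s_i^2=\sum_{2^{i-1}<t\le2^i}(\mathbb E\Delta_t)^2$. Cauchy–Schwarz on each dyadic interval gives
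$$\sqrt H\rho_k\le\sum_{i\le k}2^{-(k-i)/2}s_i .$$
Young's convolution inequality and Theorem 1 now yield
$$H\sum_{k=1}^K\rho_k^2\le(1-2^{-1/2})^{-2}\sum_{i=0}^Ks_i^2\le12C_1B(2^K)\le24C_1HK .$$

**(b)** Let $k_0=\lceil5\log_2d\rceil\ge5$, and define the nonincreasing sequence
$$g_t=\tfrac14\sup\big\{\lambda_k\sqrt{H/2^k}:\ k\ge k_0,\ 2^k\ge t\big\}.$$
Let $T\ge2^{k_0}$ and $K=\lfloor\log_2T\rfloor$. Using $\lambda_k^2\le k$ for $k>K$,
$$\sum_{t\le T}g_t^2\le\frac H{16}\Big(K+2^{K+1}\sum_{k>K}k2^{-k}\Big)=\frac{H(3K+4)}{16}\le\frac{HK}4 .$$
This is at most $B(T)$, because $H\le T^{2/5}$ implies $B(T)\ge\frac35HK\ln2$. On $[1,2^{k_0}]$ the sequence is constant, so concavity of $B$ covers smaller $T$. Thus $g$ is admissible, and Theorem 2(a) gives
$$\mathbb ER_{2^k}\ge c\,2^kg_{2^k}\ge\tfrac c4\lambda_k\sqrt{H2^k}\qquad(k\ge k_0).$$

**(c)** Consider the numbers $\mathbb E_{\pi^*,\mathcal I}\Delta_t/\sqrt{C_1}$. By Theorem 1, only finitely many exceed any positive threshold. Let $g_k$ be the $k$-th largest of them. Theorem 1 holds for every finite set $S$, so $g$ is admissible. Moreover,
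$$\mathbb E_{\pi^*,\mathcal I}R_T\le\sqrt{C_1}\sum_{k\le T}g_k .$$
Apply Theorem 2(a) to $g$ and $\pi$. ∎

**Proposition 10 (Restarts).** *There is a universal $\eta>0$ with the following property. If a policy forgets all its observations after each period $2^k$, then on some instance its $\eta$-hard scales have positive upper density.*

*Proof.* Let $g^{(k)}_t=\sqrt{B(2^k)/2^k}$ for $t\le2^k$, and $g^{(k)}_t=0$ afterwards. This sequence is admissible, and it is at most $1/d$ for large $k$. For such $k$, fill the periods $2^k+1,\dots,2^{k+1}$ with the first $2^k$ action sets constructed from $g^{(k)}$ in Section 3.1. Offer only the zero action in the remaining initial periods. Use the same $\sigma$ for all $k$. This defines one instance, because $\theta$ depends only on $\sigma$.

Let $X_k(\sigma)$ be the expected regret of the periods $2^k+1,\dots,2^{k+1}$, divided by $\sqrt{2^kB(2^k)}$. By (3), $0\le X_k\le8\kappa/3$. The policy starts afresh, so Section 3.2 gives $\mathbb E_\sigma X_k\ge\kappa/3$ for large $k$. By the reverse Fatou lemma, some $\sigma$ satisfies
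$$\limsup_{K\to\infty}\frac1K\sum_{k\le K}X_k(\sigma)\ge\frac\kappa3 .$$
Hence $X_k\ge\kappa/6$ on a set of positive upper density. The claim follows from $\rho_{k+1}^2\ge\frac12X_k^2\ln(1+2^k/H)$. ∎

### 3.5 Lower bound for second moments

The proof repeats the classical two-point change of measure at $\Theta(\log T)$ feature sizes in each coordinate.

*Proof of Theorem 4.* Put
$$\mu=T^{-1/4},\qquad K=\Big\lfloor\log_4\frac1{4\mu}\Big\rfloor,\qquad M=\Big\lfloor\frac T{(d-1)K}\Big\rfloor .$$
For $1\le u\le d-1$ and $1\le j\le K$, in lexicographic order, run a stage $(u,j)$ of $M$ periods with action set
$$\{0,\ 2\mu(4^je_u-e_d)\}.$$
Both actions lie in the unit ball. In all remaining periods, offer only $0$.

Consider the parameters $\theta^0=e_d/2$ and $\theta^{u,j}=\theta^0+4^{-j}e_u$. In stage $(u,j)$, the nonzero action has mean $-\mu$ under $\theta^0$ and mean $+\mu$ under $\theta^{u,j}$.

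Let $\Psi$ be the largest value of $\sum_{t\le T}\mathbb E\Delta_t^2$ over these instances. Let $N_{u,j}$ be the expected number of nonzero actions played in stage $(u,j)$ under $\theta^0$. Then $\mu^2\sum_{u,j}N_{u,j}\le\Psi$. The divergence from the history law under $\theta^0$ to that under $\theta^{u,j}$, through the end of stage $(u,j)$, is
$$L_{u,j}=2\mu^2\sum_{j'\le j}16^{j'-j}N_{u,j'}.$$
Summing the geometric series gives $\sum_{u,j}L_{u,j}\le\frac{32}{15}\Psi$.

Let $E$ be the event that the nonzero action is played at least $M/2$ times in stage $(u,j)$. The Bretagnolle–Huber inequality gives
$$\Psi\ge\frac{M\mu^2}2\max\big\{\Pr\nolimits_{\theta^0}[E],\ \Pr\nolimits_{\theta^{u,j}}[E^c]\big\}\ge\frac{M\mu^2}8e^{-L_{u,j}}.$$
So either $\Psi\ge\frac18\sqrt{M\mu^2}$, or every $L_{u,j}$ is at least $\frac12\ln(M\mu^2)$. Therefore
$$\Psi\ge\min\Big\{\tfrac18\sqrt{M\mu^2},\ \tfrac{15}{64}(d-1)K\ln(M\mu^2)\Big\}.$$
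As $T\to\infty$, we have $M\mu^2=T^{1/2-o(1)}$ and $K\sim\ln T/(4\ln4)$. The minimum is thus eventually at least $0.021(d-1)\ln^2T\ge\frac1{100}d\ln^2T$. ∎

## Appendix A. Probability tools

We use the following standard facts. Most can be found in [10].

**Concentration.** If $X$ is centered and sub-Gaussian with variance proxy $1$, then $\Pr[X>y]\le e^{-y^2/2}$ for $y\ge0$.

**Nets.** There is a set $\mathcal U$ of at most $5^d$ unit vectors such that $\|y\|_2\le2\max_{u\in\mathcal U}u^\top y$ for all $y\in\mathbb R^d$.

**Change of measure.** For probability laws $P,Q$, an event $E$ and a bounded measurable function $f$:

- $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ (Pinsker);
- $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Bretagnolle–Huber);
- $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$ (Donsker–Varadhan).

**Divergence formula.** Run one policy for $T$ periods on the same action sets, with standard Gaussian noise, under parameters $\theta$ and $\theta'$. The two history laws satisfy
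$$\mathrm{KL}(P_\theta\|P_{\theta'})=\tfrac12\,\mathbb E_\theta\sum_{t\le T}\big(x_t^\top(\theta-\theta')\big)^2 .$$
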